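# Monotone Loss Functions Need Exponentially Many Examples to Learn Well-Separated Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

With two classes, a margin maximizing loss function finds the separating hyper-plane farthest from the data, and this distance controls how many examples are needed for prediction. We ask whether any loss function does the same for $K\ge3$ classes, and show that no monotone loss does. We construct distributions which a linear model separates with every point at distance $r$ from the decision boundary. On these, every loss that is non-increasing in the margins needs about $r^{-2(K-1)}$ examples, at every level of $l_2$ regularization and at every iteration of gradient descent. Similarly, no such loss can guarantee a distance better than about $r^{K-1}$. Both exponents are exact, and margin maximizing losses attain them. In contrast, maximizing the distance directly, over the same linear models, needs only $K/r^2$ examples up to logarithmic factors.

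## 1 Introduction

Consider a sample $\{h_i,y_i\}_{i=1}^n$. Here $h_i\in\mathbb R^d$ lists the values of a dictionary at the $i$th observation, and $y_i$ is one of $K$ classes, numbered $0,\dots,L$ with $L=K-1$. A linear model $\beta=(\beta^{(0)},\dots,\beta^{(L)})$ has *margins*

$$m_{ik}(\beta)=(\beta^{(y_i)}-\beta^{(k)})'h_i,\qquad k\ne y_i .$$

It classifies a point correctly if all margins of that point are positive, so ties count as errors. Multi-class logistic regression and support vector machines (SVMs) choose

$$\hat\beta(\lambda)\in\arg\min_\beta\; C(\mathbf m(\beta))+\lambda\|\beta\|_p^p,\qquad\lambda>0,\tag{1}$$

where $\mathbf m$ collects all $nL$ margins and the norm is taken entrywise. We call $C$ *monotone* if it is real-valued and non-increasing in each margin. It need not be convex, continuous or additive, and it may be chosen after looking at the sample.

Rosset, Zhu and Hastie [14] call a loss *margin maximizing* if, on separable data, every limit point of $\hat\beta(\lambda)/\|\hat\beta(\lambda)\|_p$ as $\lambda\to0$ attains

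$$\gamma=\max_{\|\beta\|_p=1}\ \min_{i,k}m_{ik}(\beta).\tag{2}$$

They show that the logistic and hinge losses have this property for every $K$. Their first motivation is geometric. Let $1/p+1/q=1$. By Mangasarian's formula [12], the $l_q$ distance from the data to the decision boundary of a separating model is

$$D(\beta)=\min_{i,k}\frac{m_{ik}(\beta)}{\|\beta^{(y_i)}-\beta^{(k)}\|_p}.\tag{3}$$

We set $D(\beta)=0$ if $\beta$ does not separate. A sample, or the support of a distribution, is *$r$-separable* if it lies in the unit $l_q$ ball and some model has $D\ge r$ on it.

For $K=2$, a solution of (2) maximizes (3), and for $p=2$ it learns $r$-separable distributions from $O(1/r^2)$ examples. For $K\ge3$ the two criteria differ, because (3) has a separate denominator for each pair of classes. Our question is: *which loss functions maximize the distance in multi-class problems, or at least predict well whenever a large distance is available?*

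The distance is a natural target for two reasons. First, it belongs to the classification rule itself, and measures how far a point must move before its predicted label changes. Second, as we show, it controls prediction error with only linear dependence on $K$.

The difference between (2) and (3) was pointed out by Tatsumi and Tanino [17], who proposed second-order cone formulations. Pairwise penalties with a similar aim appear in [8], and [13] bounds the error of systems of pairwise classifiers by their distances. The theory of multi-class gradient descent describes its limit and its risk through (2) [15, 16], while [4, 5] compare learners through the dimension or the margin. For two classes, some losses give a poor margin [9], and label noise defeats all convex potential boosters [11]. Large weights are a familiar source of lower bounds for the perceptron [1]; see also [6] on multi-class linear learning with Gaussian inputs. We know of no earlier bound showing that all monotone losses fail on noise-free, well-separated data.

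Our main result, in section 2, is such a bound. A single $r$-separable distribution forces every monotone loss to use exponentially many examples in $K$. We also show that no monotone loss comes close to maximizing (3). Section 3 lists the methods covered. Section 4 shows that our exponents are exact, and that maximizing (3) directly removes the exponential cost.

## 2 A lower bound for all monotone losses

Let $z_{ik}$ be the model with $h_i$ in block $y_i$, $-h_i$ in block $k$ and zeros elsewhere, so that $m_{ik}(\beta)=\langle\beta,z_{ik}\rangle$. The *sample cone* is

$$\mathcal S=\Big\{\sum_{i}\sum_{k\ne y_i}\alpha_{ik}z_{ik}:\ \alpha_{ik}\ge0\Big\}.$$

Kivinen, Warmuth and Auer [10] proved lower bounds for all learners that stay in the span of the data. Our argument is in that spirit, but it depends on the signs of the coefficients.

**Theorem 2.1** *Let $p=2$ and $K\ge3$.*

**a.** *For $0<r\le1/108$ there is an $r$-separable distribution with the following property. For every sample from its support of size*

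$$n\le\tfrac1{10}(27r)^{-2(K-1)},$$

*every model in $\mathcal S$ has error probability at least $1/(15K)$.*

**b.** *For $0<r\le1/(400K^2)$ and any integer $1\le s\le K-2$, the same holds with $n\le\frac1{10}(100K^2r)^{-2(K-s)}$ and error probability at least $s/(15K)$.*

*These bounds apply to every solution of (1), for every monotone loss and every $\lambda>0$, and to every limit of normalized solutions.*

For instance, take $r=1/(400K^2)$ and $s=\lfloor K/2\rfloor$. The error then stays at least $1/45$ for all $n\le4^K/10$.

**Proof** We first prove the last assertion, and then build the distributions.

**Lemma 2.2** *For $p=2$ and monotone $C$, every solution of (1) lies in the closed convex cone $\mathcal S$.*

**Proof** Let $\bar\beta$ be the projection of a solution $\beta$ onto $\mathcal S$. Then $\langle\beta-\bar\beta,z_{ik}\rangle\le0$, so projecting lowers no margin. It strictly lowers the norm unless $\beta=\bar\beta$. ∎

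Fix $0<\epsilon\le1/4$. Consider points $P_k,Q_k$ of class $k$ and $O_k$ of class $0$, for $k=1,\dots,L$. We call these three points *rung $k$*, and write $Z=O_L$. Rung $j$ is *linked* to rung $k>j$ if

$$P_j+bQ_j-cO_j=\theta P_k\quad\text{for some }b,c>0,\ 0<\theta\le\epsilon.\tag{4}$$

The points form a *ladder* if each rung $k<L$ is linked to rung $k+1$, and there is a coordinate $*$, vanishing on all points except $Z$, such that

$$P_L+bQ_L-cZ=-\epsilon e_*\quad\text{for some }b,c>0.\tag{5}$$

The $*$ coordinate of $Z$ is then a positive number $\zeta$. The ladder is *complete* if every rung is linked to every later rung.

**Lemma 2.3** *Suppose each of the rungs $1=k_1<\dots<k_\nu=L$ is linked to the next, and $\beta$ classifies all their points correctly, except possibly $P_1$. Then $\beta^{(0)}_*>\beta_*^{(L)}$ and*

$$(\beta^{(1)}-\beta^{(0)})'P_1<\epsilon^\nu\big(\beta^{(0)}_*-\beta^{(L)}_*\big).$$

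**Proof** Put $g_j(h)=(\beta^{(j)}-\beta^{(0)})'h$. On each listed rung, $g_j(Q_j)>0>g_j(O_j)$. For consecutive listed rungs $j<k$, (4) and the correct classification of $P_k$ give

$$g_j(P_j)<\theta g_j(P_k)<\theta g_k(P_k)\le\epsilon g_k(P_k).$$

By (5), $0<g_L(P_L)<\epsilon(\beta_*^{(0)}-\beta_*^{(L)})$. Chaining these inequalities proves the lemma. ∎

**Lemma 2.4** *Let $R=9/4$ and $r=\epsilon/27$. There is a ladder whose points have $l_1$ norm at most $R$, and there are vectors $\phi_1,\dots,\phi_L$, such that*

$$\phi_k'h>rR\|\phi_k\|_1\ \text{ on class }k,\qquad\phi_k'h<-rR\|\phi_k\|_1\ \text{ on classes below }k.\tag{6}$$

*The $*$ coordinate of $\phi_k$ is zero for $k<L$ and negative for $k=L$. With $R=4$ and $r=\epsilon/(100K^2)$, the same holds for a complete ladder in $\mathbb R^4$.*

**Proof** For the first ladder use the coordinate vectors $e_0,\dots,e_{L+1},e_*$, and set

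$$P_k=e_0+e_k,\qquad Q_k=e_0-e_k+\epsilon e_{k+1},\qquad O_k=e_0\ \ (k<L),\qquad Z=e_0+\tfrac\epsilon2(e_{L+1}+e_*).$$

Then $P_k+Q_k-(2-\epsilon)O_k=\epsilon P_{k+1}$ for $k<L$, and $P_L+Q_L-2Z=-\epsilon e_*$. Take

$$\phi_k=e_{k+1}+\tfrac\epsilon2e_k-\tfrac{\epsilon(1+\epsilon)}4e_0-I\{k=L\}\,e_* .$$

Its value is $\epsilon(1-\epsilon)/4$ on class $k$, and at most $-\epsilon(1-\epsilon)/4$ on lower classes. Since $\epsilon(1-\epsilon)/4\ge3\epsilon/16$ and $\|\phi_k\|_1<9/4$, (6) follows.

For the complete ladder we use tangents to a parabola. Listing the three coordinates other than $*$, set

$$P_k=(1,0,-k^2),\qquad Q_k=(1,\,k+\tfrac14,\,k^2+\tfrac k2),\qquad O_k=(1,\,k,\,k^2+\tfrac\epsilon2)\ \ (k<L).$$

Let $Z=(P_L+4LQ_L+\epsilon e_*)/(1+4L)$, which gives (5). For $j<k$,

$$P_k=P_j+\mu\big(P_j+4jQ_j-(1+4j)O_j\big),\qquad\mu=\frac{2(k^2-j^2)}{(1+4j)\epsilon}>\frac1\epsilon .$$

Dividing by $1+\mu$ gives (4). Take

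$$\phi_k=(\tfrac\epsilon4-k^2,\ 2k,\ -1)-I\{k=L\}\,\tfrac{1+4L}2e_* .$$

The quantity $\phi_k'h-\epsilon/4$ equals $j^2-k^2$ at $P_j$, and equals $-(k-j)^2+(k-j)/2$ at $Q_j$. It is at most $-\epsilon/2$ on class $0$. Thus $\phi_k'h=\epsilon/4$ on class $k$, and $\phi_k'h\le-\epsilon/4$ on lower classes.

Now divide the second and third coordinates of the points by $L$ and $L^2$ respectively, and multiply those of $\phi_k$ by the same numbers. This preserves (4), (5) and all values $\phi_k'h$. The points now have $l_1$ norm at most $4$, and $\|\phi_k\|_1\le6L^2$, which gives (6). ∎

To turn (6) into a linear model we use rapidly growing weights, the device by which linear models simulate classification trees [4]. Let $\beta^{(0)}=0$ and $\beta^{(k)}=M^k\phi_k$. For $j<k$ we have $(\beta^{(k)}-\beta^{(j)})/M^k\to\phi_k$ as $M\to\infty$. Hence $D(\beta)>rR$ for large $M$, for any $p$, and the points divided by $R$ are $r$-separable. This division leaves $\mathcal S$ unchanged and only rescales the argument of $C$, so we continue with the undivided points.

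**The distribution.** In case a., take the first ladder with $\epsilon=27r$ and put $s=1$. In case b., take the complete ladder with $\epsilon=100K^2r$. Let

$$\delta=\epsilon^{K-s}\le\tfrac1{16},\qquad N=\lfloor1/(6\delta^2)\rfloor\ge1/(7\delta^2).$$

Add $N$ new coordinates with unit vectors $u_1,\dots,u_N$. The vectors $\xi_j=u_j-\frac1N\sum_lu_l$ satisfy $\xi_j'\xi_l=-1/N$ for $j\neq l$. Replace $P_1$ by $N$ points of class 1:

$$B_j=P_1+2\delta e_*+\xi_j .$$

These have Euclidean norm below $2$. They satisfy (6), because $\phi_k'B_j=\phi_k'P_1$ for $k<L$ and $\phi_L'B_j<\phi_L'P_1$. So $r$-separability is preserved.

Give each $B_j$ probability $1/(3N)$, and each of $Q_1,O_1,P_L,Q_L,Z$ probability $1/15$. Spread the remaining $1/3$ equally over the points of rungs $2,\dots,L-1$, adding the probabilities of coinciding points. If $K=3$, give this remainder to $Z$.

**Proof of cases a. and b.** Suppose $\beta\in\mathcal S$ has error below $s/(15K)$. It is then correct on the five points of probability at least $1/15$, and it makes errors on at most $s-1$ of the rungs $2,\dots,L-1$. Discard those rungs. At least $K-s$ rungs remain, each linked to the next, so lemma 2.3 gives

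$$(\beta^{(1)}-\beta^{(0)})'P_1<\delta\big(\beta_*^{(0)}-\beta_*^{(L)}\big).\tag{7}$$

Write $\beta=\sum\alpha_{ik}z_{ik}$ with $\alpha_{ik}\ge0$. Let $A_k$ be the sum of $\alpha_{ik}$ over observations $i$ equal to some $B_j$, and let $E_k$ be the sum over observations equal to $Z$. Put $A=\sum_kA_k$, $E=\sum_kE_k$ and $W=A+A_0$. No other observations have a $*$ coordinate, so

$$\beta_*^{(0)}=\zeta E-2\delta A_0,\qquad\beta_*^{(1)}=2\delta A-\zeta E_1,\qquad\beta_*^{(L)}=-2\delta A_L-\zeta E_L.\tag{8}$$

Since all coefficients are nonnegative,

$$\beta_*^{(0)}-\beta_*^{(L)}\le2\zeta E+2\delta W,\qquad\beta_*^{(1)}-\beta_*^{(0)}\le2\delta W-\zeta E .$$

If $B_j$ is absent from the sample, then $(\beta^{(1)}-\beta^{(0)})'\xi_j=-W/N$. Together with (7), this gives

$$(\beta^{(1)}-\beta^{(0)})'B_j<\delta(2\zeta E+2\delta W)+2\delta(2\delta W-\zeta E)-\frac WN=\Big(6\delta^2-\frac1N\Big)W\le0 .$$

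So $\beta$ misclassifies every unseen $B_j$. As $n\le7N/10$, these points have total probability at least $1/10$, a contradiction. ∎

**Other $l_p$ penalties**

The exponential cost persists for other penalties, although we do not claim that the exponent below is exact.

**Proposition 2.5** *For $1<p<\infty$ there is $c_p>0$ such that the following holds for all $K\ge3$ and $0<r\le1/216$. On some $r$-separable distribution, every solution of (1) with a monotone loss has error at least $1/(15K)$ whenever $1\le n\le c_p(54r)^{-(K-1)\min(p,q)}$.*

**Proof** Use the distribution of case a. with $\epsilon=54r$, with $B_j=P_1+3\delta e_*+\xi_j$, and with $N\ge2n$ to be chosen. All $l_1$ norms are at most $9/2$, so the distribution is $r$-separable after rescaling. As before, a solution $\beta$ with error below $1/(15K)$ satisfies (7).

A solution minimizes the penalty among models whose margins are at least its own. By the Karush-Kuhn-Tucker conditions, it is obtained by applying $\Phi(t)=\mathrm{sgn}(t)|t|^{q-1}$ entrywise to an element of $\mathcal S$. Define $A$ and $E$ from that element, and put $x=\zeta E$ and $y=3\delta A$. By (7) and the analogue of (8),

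$$(\beta^{(1)}-\beta^{(0)})'(P_1+3\delta e_*)<\delta\big[\Phi(x+y)-2\Phi(x-y)+3\Phi(y)\big]\le c\,\delta^qA^{q-1}.$$

Here $c$ depends only on $p$, because the bracket is continuous, homogeneous of degree $q-1$, and negative when $x/y$ is large.

Let $a_l$ be the total coefficient of $B_l$, so that $\sum_la_l=A$. For an unseen $B_j$,

$$\xi_j'\beta^{(1)}=-\frac1N\sum_l\big[\Phi(a_l-A/N)+\Phi(A/N)\big].$$

Every term of the sum is nonnegative. The same calculation gives $\xi_j'\beta^{(0)}\ge0$.

Since $n\le N/2$, the indices with $a_l\ge A/N$ carry total coefficient at least $A/2$. Each of them contributes at least $\Phi(a_l/2)$ to the sum. Subadditivity for $q\le2$, or Jensen's inequality for $q\ge2$, now gives

$$(\beta^{(1)}-\beta^{(0)})'\xi_j\le-(A/4)^{q-1}N^{-\max(1,q-1)}.$$

Thus all unseen $B_j$ are misclassified if $N=\lfloor c'\delta^{-\min(p,q)}\rfloor$, for a sufficiently small $c'$ depending only on $p$. They have total probability at least $1/6$, a contradiction. Taking $c_p=c'/4$ ensures $N\ge2n$. ∎

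**The distance of the fitted model**

**Theorem 2.6** *Let $K\ge3$, $1<p<\infty$ and $0<r\le1/108$. There is an $r$-separable sample of $2K$ points on which every solution of (1), for every monotone loss and every $\lambda>0$, has*

$$D(\hat\beta(\lambda))\le(27r)^{K-1}.$$

*So does every limit of normalized solutions. The result holds for $p=1$ if $C$ is strictly decreasing in each margin. For $r\le1/(400K^2)$ it also holds for a sample in $\mathbb R^4$, with $100K^2$ in place of $27$.*

**Proof** Take the distinct points of the appropriate ladder as the sample, and let $\beta$ be a solution. Coordinate $*$ affects only the margins of $Z$, which increase with $\beta_*^{(0)}-\beta_*^{(k)}$. Hence $\beta_*^{(1)}\le0$, since otherwise setting it to zero would improve (1).

Next, suppose $\beta_*^{(0)}+\beta_*^{(L)}<0$, and subtract the mean of these two entries from both, as in corollary 4.2 of [14]. No margin decreases, and the margin of $Z$ against class 1 increases. The penalty does not increase, and for $p>1$ it strictly decreases. This contradicts optimality. Therefore

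$$\beta_*^{(0)}-\beta_*^{(L)}\le2\beta_*^{(0)}\le2\big(\beta_*^{(0)}-\beta_*^{(1)}\big)\le2\|\beta^{(1)}-\beta^{(0)}\|_p .$$

If $\beta$ separates the sample, lemma 2.3 gives $D(\beta)<2\epsilon^L$. Dividing the points by $R\ge2$ gives the claim. It extends to limits because $D$ is scale invariant, and is continuous on the open set of separating models. ∎

## 3 Examples

**Support vector machines and logistic regression**

Theorem 2.1 covers the multi-class SVMs of Weston and Watkins [19] and of Crammer and Singer [3], as well as multi-class logistic regression. It also covers their truncated, non-convex versions. Class weights, example weights and class-dependent margin targets all preserve monotonicity.

The bound holds simultaneously for all of $\mathcal S$, so choosing among these options by cross-validation does not help. Neither does leaving the intercept unpenalized. In that case lemma 2.2 applies to the remaining coordinates, and the proof uses the cone representation only in the coordinates $*,u_1,\dots,u_N$.

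**Gradient descent and the perceptron**

The negative gradient of a differentiable monotone loss lies in $\mathcal S$. Hence so does every iterate of gradient descent or stochastic gradient descent started at zero, for any nonnegative step sizes. Heavy-ball momentum, shrinking the iterates toward zero and averaging them all preserve this property. The multi-class perceptron also stays in $\mathcal S$. For these methods, theorem 2.1 holds under every stopping rule.

**Some methods that are not covered**

Squared error and label smoothing are not monotone, and coordinatewise rescaling of the gradient can leave $\mathcal S$. We make no claim about these methods.

A more instructive exception uses the shifted margins $m_{ik}-t\|\beta^{(y_i)}-\beta^{(k)}\|_p$, familiar from robust optimization. These are not functions of $\mathbf m$ alone. The constraints

$$m_{ik}(\beta)-t\|\beta^{(y_i)}-\beta^{(k)}\|_p\ge1\quad\text{for all }i,\ k\ne y_i\tag{9}$$

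are convex for $t\ge0$. By scaling, they are feasible exactly when some model has $D>t$. Bisection on $t$ therefore maximizes the distance to any desired accuracy.

## 4 Matching upper bounds

We now show that the exponents in theorems 2.1a and 2.6 are exact, and that margin maximizing losses attain them.

**Theorem 4.1** *Let $K\ge2$ and $1\le p<\infty$. On an $r$-separable sample, every solution of (2) has $D\ge(r/4)^{K-1}$. If $p=2$ and the sample is drawn independently from an $r$-separable distribution, the expected error of this solution is at most $(4/r)^{2(K-1)}/(n+1)$.*

**Proof** Both statements follow from a lemma which converts a distance into a margin. Note that $r\le1$ by Hölder's inequality.

**Lemma 4.2** *An $r$-separable sample admits a model with all margins at least $1$ and $\|\beta^{(k)}\|_p\le(1+1/r)^{K-1}-1$ for all $k$.*

**Proof** Let $D(\tilde\beta)\ge r$. Two blocks of $\tilde\beta$ can coincide only if neither class occurs in the sample. In that case we keep them equal and argue with fewer classes. So assume the blocks are distinct.

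Form a minimum spanning tree of the blocks in the $l_p$ metric, with edge lengths $0<d_1\le\dots\le d_L$. Define $t_l$ successively by $F_l(t_l)=1$, where

$$F_l(t)=r\,t\,d_l-\sum_{i<l}(t_i-t)d_i .$$

Each $F_l$ is affine and increasing. By induction, $F_l(0)\le0$, and $F_l(t_{l-1})\ge F_{l-1}(t_{l-1})=1$ for $l>1$. Thus $t_1\ge\dots\ge t_L>0$.

Define $\beta$ by setting $\beta^{(0)}=0$ and multiplying the $l$th edge vector of the tree by $t_l$. For two classes $j$ and $k$, let $l$ be the largest edge index on the path joining them. Minimality of the tree gives $\|\tilde\beta^{(j)}-\tilde\beta^{(k)}\|_p\ge d_l$. Summing along the path gives

$$\big\|\beta^{(j)}-\beta^{(k)}-t_l(\tilde\beta^{(j)}-\tilde\beta^{(k)})\big\|_p\le\sum_{i<l}(t_i-t_l)d_i .$$

By Hölder's inequality, every margin between these two classes is at least $F_l(t_l)=1$.

Finally, let $T_l=\sum_{i\le l}t_id_i$. The equation $F_l(t_l)=1$ implies $rt_ld_l\le1+T_{l-1}$, so $1+T_l\le(1+1/r)(1+T_{l-1})$. Every block has norm at most $T_L$, which proves the lemma. ∎

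**Proof of the distance bound.** The lemma gives $\gamma\ge K^{-1/p}(r/2)^L$. When $\|\beta\|_p=1$, every denominator in (3) is at most $2^{1/q}$. The claim follows from $K^{1/p}2^{1/q}\le K\le2^L$.

**Proof of the error bound.** We adapt the leave-one-out argument for SVMs [18]. Draw $n+1$ points, and let $\beta$ have minimal norm subject to all margins being at least 1. Then $\beta=\sum\alpha_{ik}z_{ik}$, with nonnegative coefficients supported on margins equal to 1. In particular, $\sum\alpha_{ik}=\|\beta\|_2^2$.

Let $\beta_{-i}$ be the corresponding solution without point $i$. Put $v=\beta-\beta_{-i}$, $g=\sum_k\alpha_{ik}z_{ik}$ and $a_i=\sum_k\alpha_{ik}$. Optimality of $\beta_{-i}$ gives $\langle\beta_{-i},v\rangle\ge0$, and its feasibility gives $\langle\beta-g,v\rangle\le0$. Hence

$$\|v\|_2^2\le\langle g,v\rangle\le\sqrt2\,a_i\|v\|_2 .$$

If $\beta_{-i}$ errs on point $i$, then $1\le\langle v,z_{ik}\rangle\le2a_i$ for some $k$. So the number of leave-one-out errors is at most

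$$2\|\beta\|_2^2\le2K(2/r)^{2L}\le(4/r)^{2L}.$$

Dividing by $n+1$ and taking expectations completes the proof. ∎

### 4.1 Prediction by distance maximization

The distributions of theorem 2.1 are easy to learn with the same linear models, if we use (9) in place of (1).

**Theorem 4.3** *Let $p=2$, $0<r\le1$ and $0<\eta<1$. Draw $n$ independent examples from any distribution on the unit ball. With probability at least $1-\eta$, every model with $D\ge r$ on the sample has error at most*

$$\frac{c}{n}\Big(\frac{K\log^2(nK)}{r^2}+\log\frac1\eta\Big),$$

*where $c$ is an absolute constant.*

**Proof** We combine double sampling with random projection, following the idea of [2]. We use two standard facts.

- If $G$ has $d_0$ rows of independent $N(0,1/d_0)$ entries, then for fixed $u,v$ in the unit ball and $0<t<1$ we have $\Pr(|(Gu)'Gv-u'v|>t)\le4e^{-c_0d_0t^2}$, with $c_0>0$ an absolute constant [2].
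- Any $M$ polynomials of degree at most 2 in $V$ real variables realize at most $(16eM)^V$ sign vectors, zero signs included (Warren's bound, in the form given in [7]).

Let $n\tau\ge8$, and draw a second sample of size $n$. Let $\mathcal E$ be the event that some model has $D\ge r$ on the first sample and at least $n\tau/2$ errors on the second. By Chebyshev's inequality, the probability that some model with $D\ge r$ has error above $\tau$ is at most $2\Pr(\mathcal E)$.

To bound $\Pr(\mathcal E)$, fix the $2n$ points and swap corresponding members of the two samples independently at random. Draw $G$ independently of the swaps, with $d_0=\lceil c_1r^{-2}\log(nK)\rceil$ for a large constant $c_1$. Say that a model $\omega$ in dimension $d_0$ *clears* the point $(h,y)$ if

$$(\omega^{(y)}-\omega^{(k)})'Gh>\tfrac r2\|\omega^{(y)}-\omega^{(k)}\|_2\quad\text{for all }k\ne y .$$

For each outcome of the swaps in $\mathcal E$, fix a model $\beta$ witnessing it. By the first fact, with probability at least $1/2$ we have, for all $2n$ points and all their vectors $w=\beta^{(y)}-\beta^{(k)}$,

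$$|(Gw)'Gh-w'h|\le\tfrac r8\|w\|_2,\qquad\tfrac12\|w\|_2\le\|Gw\|_2\le\tfrac32\|w\|_2 .$$

The model $\omega^{(k)}=G\beta^{(k)}$ then clears the entire first sample, and clears no point misclassified by $\beta$.

For fixed $G$, the set of cleared points is determined by the signs of at most $4nK$ polynomials of degree at most 2 in $Kd_0$ variables. There are therefore at most $(64enK)^{Kd_0}$ such sets. A fixed set contains the first sample and misses at least $n\tau/2$ points of the second with probability at most $2^{-n\tau/2}$. The total failure probability is at most

$$4\,(64enK)^{Kd_0}\,2^{-n\tau/2},$$

and solving for $\tau$ proves the theorem. ∎

No method can improve on the order $K/r^2$ when $r<1/2$. Group the classes into pairs, and give pair $g$ the points $(v_g+v_{gj})/\sqrt2$ for $j\le1/(2r^2)$, where all the $v$'s are orthonormal. Any labelling $\sigma_{gj}=\pm1$ within the pairs is $r$-separable, using the blocks $Mv_g\pm\sum_j\sigma_{gj}v_{gj}$ with $M$ large. There are thus of order $K/r^2$ freely chosen labels to learn.

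## 5 Discussion

What does the choice of loss function buy in a multi-class problem? Measured against the best available distance, margin maximizing losses are optimal among monotone losses, up to a constant factor per class. That optimum is poor, however. For three classes it already means $r^{-4}$ examples, where about $r^{-2}$ suffice. In the instance following theorem 2.1, every monotone loss needs more than $4^K/10$ examples to reach 2% error, while distance maximization needs $K^5$ up to logarithmic factors.

The proofs show the cause. A large distance may require the differences $\beta^{(j)}-\beta^{(k)}$ to have very different sizes. To separate class $0$ from class $L$, a penalized monotone loss moves both of their coefficient vectors. The movement of $\beta^{(0)}$ then overwhelms the much smaller difference which should separate class $0$ from class $1$.

Rosset, Zhu and Hastie close by asking whether margin maximizing models or regularized models should be expected to predict better. On our distributions both predict badly, although another linear separator predicts well.

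These are worst-case results, and we do not know how often long ladders occur in real data. The prediction bounds also require high dimension, as they must, since about $Kd$ examples suffice for any separating linear model [4]. We have not determined the best constant between $1/4$ and $27$, or the exact prediction exponent for $p\ne2$. It also remains open whether an error independent of $K$ can be forced for exponentially long when $r$ is independent of $K$.
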